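\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{On Weighted PROPX and Pareto Optimality for Indivisible Chores:\\ Every Unequal Share Vector Has a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proportionality up to any item (PROPX) can always be achieved when indivisible chores are divided among agents with additive costs, even if the agents have unequal shares. Aziz and Li (2026) showed that, for certain unequal shares, weighted PROPX is incompatible with Pareto optimality even when all costs are strictly positive. We extend their impossibility to all unequal shares: for every $n\geq2$ and every positive share vector other than $(1/n,\ldots,1/n)$, there is an instance with strictly positive additive costs in which no weighted PROPX allocation is Pareto optimal. In contrast, we prove that three agents with equal shares and strictly positive additive costs always have a PROPX and Pareto optimal allocation, which settles the three-agent case of the question left open by Aziz and Li. Together with the known result for two agents, this shows that, for two or three agents with such costs, compatibility is guaranteed if and only if the shares are equal.
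\end{abstract}

\section{Introduction}

Proportionality (PROP) goes back to Steinhaus~\cite{Steinhaus}. When $n$ agents divide a set of undesirable items, or \emph{chores}, it asks that nobody bear more than a $1/n$ fraction of the whole burden, as measured by her own costs. A single indivisible chore already makes this impossible, so the literature works with relaxations~\cite{Moulin,Survey}. Proportionality up to one item (PROP1)~\cite{CFS} lets each agent disregard her most costly chore. For additive costs, it can always be combined with Pareto optimality (PO), the requirement that no agent can be made better off without harming another~\cite{AMS}.

Proportionality up to any item (PROPX) is more demanding, since an agent may disregard only her \emph{cheapest} chore. Its weighted version replaces $1/n$ by a share $s_i$ for each agent $i$, which is the appropriate benchmark when, for instance, part-time and full-time workers divide a common workload. Weighted PROPX allocations exist for all additive costs and all shares~\cite{Moulin,LLW}. Their relationship with efficiency is more delicate. Aziz et al.~\cite{ALMWZ} observed that zero costs can put PROPX in conflict with PO, and they proved that the conflict disappears for two agents with equal shares and strictly positive costs.

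Aziz and Li~\cite{AL} recently showed that strict positivity does not suffice when shares are unequal. They gave a two-agent counterexample with shares $(3/10,7/10)$. For $n\geq3$, they gave a counterexample whenever
\begin{equation}\label{eq:region}
s_1,\ldots,s_{n-1}<\frac1n<s_n<\frac{2}{n+2}.
\end{equation}
They pointed out that this region omits some unequal share vectors, and they left equal shares open for $n\geq3$ agents and more than $n$ chores. Shares are often fixed before the chores and their costs are known, which leads to the following question.

\begin{quote}
\textit{For which shares does every instance with strictly positive additive costs admit a weighted PROPX and PO allocation?}
\end{quote}

The examples of~\cite{AL} rely on all agents but one being unable to take two chores without violating weighted PROPX. This is possible only if those agents have small shares, so the construction does not reach vectors such as $(2/5,2/5,1/5)$. Positive results face a different obstacle. PROPX can conflict with fractional Pareto optimality (fPO) even under strictly positive costs~\cite{ALMWZ}, so the efficiency of a PROPX allocation cannot in general be certified by market prices.

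In this paper, we answer the question for every unequal share vector, with any number of agents, and for three agents with equal shares. The answer is negative in the first case and positive in the second.

\subsection{Main Results}

Our main result (Theorem~\ref{thm:unequal}) removes every restriction on the shares from the impossibility of~\cite{AL}, except that they are not all equal. For each $n\geq2$ and each unequal vector of positive shares, we construct an instance with strictly positive additive costs that has no weighted PROPX and PO allocation. The shares may be irrational, several of them may exceed $1/n$, and some may equal $1/n$.

Our second result (Theorem~\ref{thm:three}) shows that the remaining restriction cannot be dropped. Three agents with equal shares and strictly positive additive costs always have a PROPX and PO allocation, for any number of chores. The question above therefore has a complete answer for two and for three agents: the equal share vector is the only one with the guarantee (Corollary~\ref{cor:dichotomy}).

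Our counterexamples use more chores than those of~\cite{AL}, which are item-minimal. Some growth is unavoidable, since we show that no number of chores depending only on $n$ suffices for all unequal shares (Proposition~\ref{prop:large-share}). We also show that, with equal shares and strictly positive costs, there is no counterexample with $n+1$ chores (Proposition~\ref{prop:n-plus-one}). We do not decide the case of equal shares with $n\geq4$ agents and at least $n+2$ chores.

\subsection{Other Related Work}

The closest work is that of Aziz and Li~\cite{AL}. Besides their counterexamples, they proved that weighted PROPX and PO are compatible under strictly positive costs when there are at most $n$ chores, or two agents and at most three chores. We borrow from their construction the idea of giving an agent a chore that is almost free for her alone. For goods, a zero-value version of this device appears in Plaut and Roughgarden~\cite{PR}. On restricted domains, Aziz et al.~\cite{ALMWZ} established compatibility for strictly positive lexicographic or bi-valued costs and arbitrary shares.

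\paragraph{Weighted Fairness}
Maximin-share fairness was adapted to chores with unequal shares by Aziz, Chan, and Li~\cite{ACL}. Wu, Zhang, and Zhou~\cite{WZZ} showed that weighted envy-freeness up to one item (EF1) is always achievable for additive chores. Weighted envy-freeness up to any item (EFX), on the other hand, may be unachievable already for two agents~\cite{HSY}.

\paragraph{Fairness vs. Efficiency}
Mahara~\cite{Mahara} proved that additive chores always admit a weighted EF1 and PO allocation. For EFX, recent results are negative even with equal shares and no zeros. He and Tao~\cite{HT} showed that EFX and PO are incompatible for $n\geq4$ agents with strictly positive bi-valued costs, and Mahabadi, Ramakrishnan, and Tarnawski~\cite{MRT} showed incompatibility for goods with strictly positive values. For chores, EFX is stronger than PROPX, so an impossibility for EFX does not yield one for PROPX.

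\section{Model and Solution Concepts}

An instance consists of a set $N=\{1,\ldots,n\}$ of $n\geq2$ agents, a set $M$ of $m\geq1$ indivisible chores, and a cost $c_i(e)$ for each $i\in N$ and $e\in M$. Costs are additive, so $c_i(S)=\sum_{e\in S}c_i(e)$ for $S\subseteq M$. They are \emph{strictly positive} if $c_i(e)>0$ for all $i$ and $e$. The instance also specifies a \emph{share vector} $(s_1,\ldots,s_n)$ of positive real numbers that sum to one. The vector is \emph{equal} if $s_i=1/n$ for all $i$, and \emph{unequal} otherwise. An allocation $\bX=(X_1,\ldots,X_n)$ is a partition of $M$ into possibly empty bundles, with $X_i$ going to agent $i$.

\begin{definition}[Weighted PROPX]
An allocation $\bX$ is weighted PROPX if $c_i(X_i\setminus\{e\})\leq s_ic_i(M)$ for all $i\in N$ and all $e\in X_i$. When the shares are equal, we simply say that $\bX$ is PROPX.
\end{definition}

A weaker variant requires the inequality only when $c_i(e)>0$. All costs in this paper are strictly positive, so our results apply to both variants.

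\begin{definition}[PO]
An allocation $\bY$ Pareto dominates $\bX$ if $c_i(Y_i)\leq c_i(X_i)$ for all $i\in N$ and at least one of these inequalities is strict. An allocation that no allocation Pareto dominates is Pareto optimal (PO).
\end{definition}

There are finitely many allocations. Hence any allocation can be replaced by a PO allocation without increasing the cost of any agent.

\section{Weighted PROPX and Pareto optimality}

All costs in this section are additive and strictly positive. We first treat unequal shares, then three agents with equal shares, and finally the number of chores that a counterexample needs.

\subsection{Unequal shares}

In the following construction, every chore has a size, and its cost to each agent is close to that size. The medium chores come in $K$ sizes that grow by factors of two, with $n$ chores of each size. We show that weighted PROPX and PO together force every agent to take exactly one medium chore of each size, regardless of her share. An agent with share $s_1>1/n$ has a discount on medium chores. Her benchmark $s_1c_1(M)$ then falls by an $s_1$ fraction of the total discount, while the cost of her bundle falls by only a $1/n$ fraction. For large $K$, the other agents cannot absorb the difference.

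To handle irrational shares, we use Dirichlet's theorem on simultaneous approximation~\cite[Chapter~XI]{HW}: for all real numbers $x_1,\ldots,x_n$ and every $\eta>0$, there is a positive integer $L$ such that each $Lx_i$ is within $\eta$ of an integer.

\begin{theorem}\label{thm:unequal}
For every $n\geq2$ and every unequal share vector $(s_1,\ldots,s_n)$, there is an instance with these shares and strictly positive additive costs in which no allocation is both weighted PROPX and PO. If the shares are rational with common denominator $D$, then $O(n^3D^2)$ chores suffice.
\end{theorem}

\begin{proof}
Relabel the agents so that $s_1>1/n$, and let $\delta=ns_1-1>0$ and $\sigma=\min_i s_i$. Define
\[
K=\left\lceil\frac{4n}{\delta}\right\rceil+2,\qquad
E=\left\lceil\frac{nK+2}{\sigma}\right\rceil,\qquad
A=E+2n,\qquad
B=2^KA.
\]
By Dirichlet's theorem, there are integers $L\geq1$ and $L_1,\ldots,L_n$ such that
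\begin{equation}\label{eq:dirichlet}
|s_iL-L_i|\leq 1/B\qquad\text{for all }i\in N.
\end{equation}
Since $B>n$, the integers $L$ and $\sum_iL_i$ differ by less than one, so they are equal. Since $B>E>1/\sigma$, we have $L_i\geq\sigma-1/B>0$. Thus every $L_i$ is at least one, and $L\geq n$.

Each chore $e$ has a size $v(e)$, and we write $v(S)=\sum_{e\in S}v(e)$. Let $\varepsilon=1/(nK)$, and note that $\varepsilon\leq1/2$. Let $w_1=1/2$ and $w_i=\varepsilon$ for $i\geq2$. The chores and their costs are as follows.
\[
\begin{array}{l|c|c|c}
\text{Chores}&\text{Number}&\text{Size}&\text{Cost to agent }i\\ \hline
\text{small, including }p_1,\ldots,p_n & nA-E & 1 & \varepsilon/2\text{ for }p_i,\text{ and }1\text{ otherwise}\\
\text{medium, for each }\ell=0,\ldots,K-1 & n & 2^\ell A & 2^\ell A-w_i\\
\text{large} & L-n & B & B
\end{array}
\]
There are $nA-E=(n-1)A+2n$ small chores, so distinct chores $p_1,\ldots,p_n$ can be chosen among them. Every cost is strictly positive. The medium and large chores have total size $nA(2^K-1)+(L-n)B=LB-nA$. Hence the total size of all chores is $V=LB-E$. If $\mu(S)$ denotes the number of medium chores in $S$, then
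\begin{equation}\label{eq:cost-size}
c_i(S)\geq v(S)-w_i\mu(S)-1
\qquad\text{and}\qquad
c_i(M)\leq V-nKw_i.
\end{equation}
Suppose that $\bX$ is weighted PROPX and PO. We derive a contradiction in four steps.

\medskip
\noindent\emph{Step 1: For every $i$, we have $L_iB-E\leq v(X_i)\leq L_iB$, and $X_i$ contains either no small chore or at least two.}

Suppose $X_i\neq\emptyset$, and let $e$ be a chore of minimum size in $X_i$. By~\eqref{eq:cost-size}, weighted PROPX, \eqref{eq:dirichlet}, and $s_iE\geq nK+2$,
\[
v(X_i\setminus\{e\})\leq s_iV+\frac{nK}{2}+1\leq L_iB+1-s_iE+\frac{nK}{2}+1<L_iB.
\]
Each size in the instance divides all larger sizes and also divides $B$. Thus both $v(X_i\setminus\{e\})$ and $L_iB$ are multiples of $v(e)$, and the strict inequality gives $v(X_i)\leq L_iB$. This bound also holds if $X_i=\emptyset$.

The nonnegative integers $d_i=L_iB-v(X_i)$ sum to $LB-V=E$, so $d_i\leq E$ for every $i$. In particular, no bundle is empty, because $L_iB\geq B>E$. Since $A$ divides $B$ and the size of every medium chore, the number of small chores in $X_i$ is congruent to $-d_i$ modulo $A$. This number is therefore either zero or at least $A-E=2n$.

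\medskip
\noindent\emph{Step 2: Every agent receives a small chore.}

Let $G$ be the set of agents who receive no small chore, and suppose $G\neq\emptyset$. Among all chores held by agents in $G$, let $g$ have minimum size, and let $j\in G$ be its owner. We construct a Pareto improvement in which $j$ trades $g$ for a set that contains $p_j$.

We begin with an exchange that harms nobody. Let $k\notin G$ be any agent who does not hold $p_j$, and let $h$ be the owner of $p_j$. Neither $k$ nor $h$ equals $j$. By Step~1, agent $k$ holds a small chore $q\neq p_k$. Swapping $q$ and $p_j$ increases no cost, since $c_k(p_j)=1=c_k(q)$ and $c_h(q)\leq1=c_h(p_j)$. The swap moves no medium or large chore, and it preserves the number of small chores other than $p_k$ that $k$ holds. In both cases below, we first perform this swap if the chosen agent $k$ does not already hold $p_j$.

First suppose $v(g)=A$. At most $n-1$ agents share the $(n-1)A+2n$ small chores, so some $k\notin G$ holds at least $A$ small chores other than $p_k$. After the swap, she holds a set $P$ of exactly $A$ small chores with $p_j\in P$ and $p_k\notin P$. We have
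\[
c_j(P)=A-1+\varepsilon/2<A-w_j=c_j(g)
\qquad\text{and}\qquad
c_k(g)\leq A=c_k(P).
\]

Now suppose $v(g)>A$. There are $n$ medium chores of size $v(g)/2$. By the choice of $g$, they all belong to agents outside $G$, so some $k\notin G$ holds two of them, say $g'$ and $g''$. After the swap, she holds $P=\{g',g'',p_j\}$. Since $w_j\geq\varepsilon$ and $w_k\leq1/2$,
\[
c_j(P)=v(g)-2w_j+\varepsilon/2<v(g)-w_j\leq c_j(g)
\qquad\text{and}\qquad
c_k(g)\leq v(g)-2w_k+1=c_k(P).
\]

In either case, giving $P$ to $j$ and $g$ to $k$ strictly lowers the cost of $j$ and raises no cost. The resulting allocation Pareto dominates $\bX$. Hence $G=\emptyset$.

\medskip
\noindent\emph{Step 3: Every agent receives exactly one medium chore of each size.}

Let $y_i$ be the total size of the medium and large chores in $X_i$. It is a multiple of $A$, and Steps~1 and~2 give $y_i<L_iB$. Thus $y_i\leq L_iB-A$. Since $\sum_iy_i=LB-nA$, we must have $y_i=L_iB-A$ for every $i$.

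We now use induction on $\ell$. Let $0\leq\ell<K$, and assume that every agent holds exactly one chore of size $2^tA$ for each $0\leq t<\ell$. The chores of size at least $2^\ell A$ in $X_i$ then have total size
\[
y_i-(2^\ell-1)A=\left(L_i2^{K-\ell}-1\right)2^\ell A,
\]
which is an odd multiple of $2^\ell A$. Every size larger than $2^\ell A$ is an even multiple of $2^\ell A$, so $X_i$ contains a chore of size $2^\ell A$. There are only $n$ such chores, and therefore each agent holds exactly one.

\medskip
\noindent\emph{Step 4: Some agent violates weighted PROPX.}

Remove one small chore from $X_i$. The remaining set has size $v(X_i)-1$ and contains exactly $K$ medium chores. By~\eqref{eq:cost-size} and weighted PROPX,
\[
v(X_i)-Kw_i-2\leq s_i(V-nKw_i).
\]
Summing over all agents and cancelling $V$ yields $K\sum_iw_i(ns_i-1)\leq2n$. On the other hand, $\sum_{i\geq2}(ns_i-1)=-\delta$, so
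\[
K\sum_{i\in N}w_i(ns_i-1)=K\left(\frac12-\varepsilon\right)\delta=\left(\frac K2-\frac1n\right)\delta\geq\frac{(K-1)\delta}{2}>2n.
\]
This contradiction shows that no allocation is both weighted PROPX and PO.

\medskip
Finally, if the shares have common denominator $D$, we may take $L=D$ and $L_i=s_iD$. Then $\delta\geq1/D$ and $\sigma\geq1/D$, so $K=O(nD)$ and $A=O(n^2D^2)$. The number of chores is $(nA-E)+nK+(L-n)=O(n^3D^2)$.
\end{proof}

\subsection{Three agents with equal shares}

By Theorem~\ref{thm:unequal}, only the equal share vector can guarantee compatibility. We now show that it does so for three agents. The proof considers, for each agent, her best allocation among those in which the other two agents are proportional. If none of these three allocations is PROPX, the three chores that witness the violations lead to another allocation that is PROPX and PO. One step reassigns bundles along a cycle, as in the envy-cycle technique of Lipton et al.~\cite{LMMS} and its variant for chores~\cite{BSV}.

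\begin{theorem}\label{thm:three}
For three agents with equal shares and strictly positive additive costs, a PROPX and PO allocation always exists.
\end{theorem}

\begin{proof}
Scale the costs so that $c_i(M)=3$ for every $i$. Call a set $S$ \emph{light} for agent $i$ if $c_i(S)\leq1$, and \emph{heavy} for her otherwise. No agent finds three disjoint sets all heavy. An agent whose bundle is light for her satisfies the PROPX condition.

Suppose that no allocation is both PROPX and PO. For each agent $j$, let $\lambda_j$ be the minimum of $c_j(X_j)$ over all allocations $\bX$ in which each of the other two agents receives a bundle that is light for her. Such allocations exist, since $j$ may receive every chore. Let $\bX^j$ attain the minimum. A Pareto improvement keeps the other two bundles light and does not raise the cost of $j$, so we may choose $\bX^j$ to be PO. Then $\bX^j$ is not PROPX, and the violation must be by agent $j$. Hence there is a chore $e_j\in X^j_j$ such that $X^j_j\setminus\{e_j\}$ is heavy for $j$. Equivalently,
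\begin{equation}\label{eq:witness}
1+c_j(e_j)<\lambda_j.
\end{equation}
Call an allocation $\bX$ \emph{low} if $c_i(X_i)<\lambda_i$ for every $i$. By~\eqref{eq:witness}, agent $i$ meets this bound whenever she receives a light set, with or without $e_i$ added to it.

\medskip
\noindent\emph{Step 1: There is no low allocation.}

Otherwise, choose a low allocation $\bX$ that minimizes
\[
\Phi(\bX)=\sum_{i\in N}\max\{c_i(X_i),1\}.
\]
A Pareto improvement keeps the allocation low and does not increase $\Phi$, so we may assume that $\bX$ is PO. Then $\bX$ is not PROPX. After relabeling, there is a chore $e\in X_1$ such that $X_1\setminus\{e\}$ is heavy for agent~$1$. Since $c_1(X_1)<\lambda_1$, agents $2$ and $3$ do not both hold light bundles. We may assume that $X_2$ is heavy for agent~$2$.

Consider the partition $\bY=(X_1\setminus\{e\},\,X_2,\,X_3\cup\{e\})$. For each agent $i$, choose an agent $h$ such that $Y_h$ is light for $i$, and draw the arc $i\to h$. The resulting graph has a directed cycle $C$, which may be a loop. There is no loop at agent $1$ or agent $2$.

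Suppose $3$ lies on $C$. Give $Y_h$ to $i$ for each arc $i\to h$ of $C$, and give $Y_i$ to each agent $i$ outside $C$. Every agent on $C$ receives a light bundle, and every agent outside $C$ receives a subset of her bundle in $\bX$. Thus the new allocation is low and no term of $\Phi$ increases. The term of agent~$1$ strictly decreases, since she replaces the heavy bundle $X_1$ by a light bundle or by $X_1\setminus\{e\}$. This contradicts the choice of $\bX$.

If $3$ does not lie on $C$, then $C$ is the cycle $1\to2\to1$. Thus $X_2$ is light for agent~$1$ and $X_1\setminus\{e\}$ is light for agent~$2$. In the allocation $(X_2\cup\{e\},\,X_1\setminus\{e\},\,X_3)$, agent~$1$ has cost at most $1+c_1(e)<c_1(X_1)$, agent~$2$ has cost at most $1<c_2(X_2)$, and agent~$3$ is unaffected. This contradicts the Pareto optimality of $\bX$.

\medskip
\noindent\emph{Step 2: Whenever $\{h,i,j\}=N$, we have $c_h(e_j)>c_h(e_i)$.}

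We first observe that $e_k\notin X^j_j$ for all $k\neq j$. Otherwise, start from $\bX^j$ and move $e_k$ from $j$ to $k$. The cost of $j$ falls below $\lambda_j$, agent $k$ holds a light set together with $e_k$, and the third agent holds a light set. This allocation is low, contrary to Step~1. Since $e_j\in X^j_j$, it also follows that $e_1,e_2,e_3$ are distinct.

Fix $j$, and let $k$ and $\ell$ be the other two agents. The sets
\[
S=X^j_j\setminus\{e_j\},\qquad
P=X^j_k\setminus\{e_k,e_\ell\},\qquad
Q=X^j_\ell\setminus\{e_k,e_\ell\}
\]
partition $M\setminus\{e_1,e_2,e_3\}$. Here $1<c_j(S)<\lambda_j$, the set $P$ is light for $k$, and the set $Q$ is light for $\ell$. Step~1 has two consequences.
\begin{enumerate}
\item[(a)] The sets $S,P,Q$ cannot be assigned to the three agents, one each, so that every set is light for its recipient. Otherwise, adding $e_i$ to the set of each agent $i$ would give a low allocation.
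\item[(b)] If $P$ and $Q$ are assigned to $k$ and $\ell$, one each, so that both are light for their recipients, then adding $e_j$ to either set makes it heavy for its recipient. Otherwise, $k$ and $\ell$ could divide $P\cup Q\cup\{e_j\}$ into light sets. Giving them $e_k$ and $e_\ell$, respectively, and giving $S$ to $j$ would then produce a low allocation.
\end{enumerate}

Since $S$ is heavy for $j$, at least one of $P$ and $Q$ is light for $j$. By symmetry between $(k,P)$ and $(\ell,Q)$, assume that $P$ is light for $j$.

Apply~(a) to the assignment of $P$ to $j$, $S$ to $k$, and $Q$ to $\ell$. It shows that $S$ is heavy for $k$. By~(b), $P\cup\{e_j\}$ is also heavy for $k$. Hence $Q$ is light for $k$. Next apply~(a) to the assignment of $P$ to $j$, $Q$ to $k$, and $S$ to $\ell$. It shows that $S$ is heavy for $\ell$. By~(b), $Q\cup\{e_j\}$ is also heavy for $\ell$. Hence $P$ is light for $\ell$.

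We can now apply~(b) to the assignment of $Q$ to $k$ and $P$ to $\ell$. Altogether, each of $S$, $P\cup\{e_j\}$, and $Q\cup\{e_j\}$ is heavy for both $k$ and $\ell$. For $h\in\{k,\ell\}$, this gives
\[
3<c_h(S)+c_h(P\cup\{e_j\})+c_h(Q\cup\{e_j\})=3+c_h(e_j)-c_h(e_k)-c_h(e_\ell).
\]
Thus $c_h(e_j)>c_h(e_k)+c_h(e_\ell)$, which proves the claim of Step~2.

\medskip
Taking $h=3$ in Step~2, first with $j=1$ and then with $j=2$, gives $c_3(e_1)>c_3(e_2)$ and $c_3(e_2)>c_3(e_1)$. This contradiction completes the proof.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $n\in\{2,3\}$, and fix a share vector. Every instance with these shares and strictly positive additive costs admits a weighted PROPX and PO allocation if and only if the shares are equal.
\end{corollary}

\begin{proof}
Unequal shares are excluded by Theorem~\ref{thm:unequal}. For equal shares and strictly positive additive costs, a PROPX and PO allocation exists by~\cite{ALMWZ} when $n=2$, and by Theorem~\ref{thm:three} when $n=3$.
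\end{proof}

\subsection{Number of chores}

In the region~\eqref{eq:region}, a counterexample needs only $n+1$ chores~\cite{AL}, whereas the number of chores in Theorem~\ref{thm:unequal} depends on the shares. The next proposition shows that such a dependence is necessary.

\begin{proposition}\label{prop:large-share}
If the costs are additive and strictly positive and some agent has share at least $1-2^{1-m}$, then a weighted PROPX and PO allocation exists.
\end{proposition}

\begin{proof}
Assume that $s_n\geq1-2^{1-m}$ and $c_n(M)=1$. Order the chores $e_1,\ldots,e_m$ by nondecreasing cost to agent~$1$, breaking ties by nonincreasing cost to agent~$n$. Let $C_r=c_n(\{e_1,\ldots,e_r\})$ and $C_0=0$. Let $t$ be the largest index with $c_n(e_t)>C_{t-1}$, which exists because the index $1$ qualifies. Then $C_r\leq2C_{r-1}$ for all $r>t$, so $C_t\geq2^{t-m}$. If $t=1$, then $c_n(e_t)=C_t$, and otherwise $c_n(e_t)>C_t/2$. In both cases, $c_n(e_t)\geq2^{1-m}$.

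Let $\bX$ give $e_t$ to agent~$1$ and all other chores to agent~$n$. It is weighted PROPX because $c_n(X_n)\leq s_n$ and every other agent has at most one chore. Suppose that no agent is worse off under $\bY$ than under $\bX$. Only agents $1$ and $n$ can receive chores in $\bY$, so $c_1(Y_1)\leq c_1(e_t)$ and $c_n(Y_1)\geq c_n(e_t)>C_{t-1}$. Hence $Y_1$ contains some $e_r$ with $r\geq t$. By the ordering and strict positivity, $Y_1=\{e_r\}$ and $c_1(e_r)=c_1(e_t)$. The tie-breaking rule gives $c_n(e_r)\leq c_n(e_t)$, so no agent is better off. Thus $\bX$ is PO.
\end{proof}

Consequently, every counterexample with strictly positive costs has more than $1+\log_2\bigl(1/(1-\max_i s_i)\bigr)$ chores, and this quantity is unbounded for each fixed $n$.

The region~\eqref{eq:region} comes arbitrarily close to the equal share vector. We finish by showing that $n+1$ chores no longer suffice at that vector. We use the following fact, which Aziz and Li establish in the proof of~\cite[Proposition~3.1]{AL}: if costs are strictly positive and there are no more chores than agents, then some PO allocation gives each agent at most one chore.

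\begin{proposition}\label{prop:n-plus-one}
For any number $n$ of agents with equal shares and strictly positive additive costs, a PROPX and PO allocation exists when $m\leq n+1$.
\end{proposition}

\begin{proof}
The fact above covers $m\leq n$, so let $m=n+1$. For each agent $i$, let $P_i$ consist of two of her cheapest chores, and let $\Gamma_i=\{e\in M:c_i(e)\leq c_i(P_i)\}$. Note that $P_i\subseteq\Gamma_i$.

Any bundle $S$ with $c_i(S)\leq c_i(P_i)$ satisfies the PROPX condition for $i$. Indeed, strict positivity gives $|S|\leq2$. If $|S|=2$, neither chore in $S$ costs more than her second-cheapest chore. That chore costs at most $c_i(M)/n$, because $n$ chores cost at least as much.

Write $\Gamma(I)=\bigcup_{i\in I}\Gamma_i$. Choose an inclusion-minimal nonempty set $I\subseteq N$ with $|\Gamma(I)|\leq|I|+1$, which is possible because $N$ satisfies this inequality. Fix $j\in I$. By minimality, every nonempty $J\subseteq I\setminus\{j\}$ has $|\Gamma(J)\setminus P_j|\geq|J|$. Hall's theorem therefore assigns distinct chores to the agents $i\in I\setminus\{j\}$, with agent $i$ receiving a chore in $\Gamma_i\setminus P_j$. Give $P_j$ to $j$. This uses $|I|+1$ chores of $\Gamma(I)$, and hence all of them. Replace this assignment by a PO allocation of $\Gamma(I)$ among $I$ in which no cost is larger. Then every $i\in I$ has cost at most $c_i(P_i)$.

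There remain $n-|I|$ agents and $n-|I|$ chores. By the fact above, these chores have a PO allocation among these agents in which every bundle is a singleton. Let $\bX$ combine the two allocations. It is PROPX.

Suppose that no agent is worse off under $\bY$ than under $\bX$. Each $i\in I$ has $Y_i\subseteq\Gamma_i$, so the agents outside $I$ receive all of $M\setminus\Gamma(I)$. Pareto optimality of their part of $\bX$ gives $c_i(Y_i\setminus\Gamma(I))=c_i(X_i)$ for every $i\notin I$. Hence none of them is better off and, by strict positivity, none receives a chore of $\Gamma(I)$. Thus $\bY$ allocates $\Gamma(I)$ among $I$, and no agent in $I$ is better off either. Therefore $\bX$ is PO.
\end{proof}

\section{Conclusion}

We studied which shares guarantee a weighted PROPX and PO allocation of chores when costs are additive and strictly positive. No unequal share vector does, for any number $n\geq2$ of agents. Equal shares do for three agents, which completes the classification for $n\leq3$. For $n\geq4$ agents with equal shares, our results establish existence only when $m\leq n+1$. It would also be interesting to determine the smallest counterexample for a given unequal share vector, and to know whether the allocation in Theorem~\ref{thm:three} can be computed in polynomial time.

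\section*{Generative AI disclosure}

The results and the text of this paper were produced by an AI system (Claude). None of the proofs relies on computer calculation.

\end{document}
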